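\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\priv}{\mathrm{priv}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for coupling\\ public and private gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

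\begin{abstract}
A model can learn from public and private data at once by adding an ordinary
stochastic gradient to a clipped and noised one. Liu, Bu, Wang, Zha and Karypis
proved that this method converges on smooth non-convex losses with symmetric
gradient noise. Their proof imports its hardest step, a lower bound on the
descent due to the clipped gradient, from an earlier analysis that minimizes
over the length and the direction of the noise. We replace that analysis by a
few lines of algebra: the quantity to be bounded is a single fraction, and the
same factor can be taken out of its numerator and its denominator. The result
is a self-contained proof of the convergence theorem, with the same assumptions
and learning rates, constants at least as good, and an explicit bound for every
number of iterations $T\ge2$.
\end{abstract}

\section{Introduction}

Training data often consist of a small public part and a large sensitive part.
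Differentially private (DP) optimization~\cite{abadi} protects the sensitive
part by clipping per-sample gradients and adding Gaussian noise. Mixed training
methods~\cite{amid,golatkar,liu} then move along a weighted sum of this private
gradient and a public one.

The main theorem of Liu et al.~\cite[Theorem~4.3]{liu} is a convergence
guarantee for such a method, which they call \textit{Coupling}, on non-convex
losses. It controls the gradient norm through an explicit function $f_r$ with
one public and one private term. The public term comes from the usual descent
argument for SGD. The private term is harder, because clipping biases the
gradient.

For that term, Liu et al.\ invoke two results on automatic clipping by Bu et
al.~\cite{bu}, which they cite as Theorems~6 and~8. In that work, each noise
vector is paired with its negative. The contribution of a pair is written as a
function of three variables containing two square roots, and its minimum is
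located by proving monotonicity first in the length of the noise and then in
its angle with the gradient. We show that both monotonicity results can be
dispensed with. Table~\ref{tab:compare} compares the two routes.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{c|c|c}
\toprule
step & Liu et al.~\cite{liu} with Bu et al.~\cite{bu} & this paper\\
\midrule
worst noise length & monotonicity theorem & one algebraic inequality\\
worst noise angle & second monotonicity theorem & the same inequality\\
descent & smoothness, $T\to\infty$ & smoothness, every $T\ge2$\\
\bottomrule
\end{tabular}
\end{table}

This paper contributes the following.
1) We give a direct proof of the sharp bound for a pair of clipped gradients
(Lemma~\ref{lem:pair}), with no differentiation and no case analysis.
2) We deduce the convergence theorem (Theorem~\ref{thm:main}) using nothing
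beyond the triangle, Cauchy--Schwarz and Markov inequalities.
3) We check that no strength is lost: the bound of~\cite{liu} follows with its
explicit function $f_r$, for every $r>1$ (Corollary~\ref{cor:liu}).

\section{Preliminaries}

Let $\cL:\mathbb{R}^d\to(0,\infty)$ be a differentiable loss and let $\w_0$ be
a fixed starting point. At the iterate $\w_t$ we write $\cL_t=\cL(\w_t)$ and
$\g_t=\nabla\cL(\w_t)$. The symbol $\E_t$ denotes expectation given the history
up to $\w_t$. Norms are Euclidean, and $q_+=\max\{q,0\}$.

Private per-sample gradients pass through the automatic clipping
map~\cite{bu,yang}
\[
h(\bv)=\frac{\bv}{1+\|\bv\|},\qquad\text{which satisfies }\|h(\bv)\|\le1 .
\]
Their sum is perturbed by $\sigma\Z_t$, where
$\Z_t\sim\mathcal N(0,\mathbf I_d)$ is independent of the history and of the
current samples. The privacy budget enters the analysis only through the noise
multiplier $\sigma\ge0$, which we leave arbitrary.

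\section{Combining the two gradients}

Each iteration of \textit{Coupling} draws $B$ public and $B$ private per-sample
gradients and sets
\begin{equation}\label{eq:update}
\w_{t+1}=\w_t-\eta_\pub\sum_{j=1}^B\g^\pub_{t,j}
-\eta_\priv\Big(\sum_{i=1}^B h(\g^\priv_{t,i})+\sigma\Z_t\Big).
\end{equation}
Two constants appear throughout:
\[
A=\sqrt{\frac{\cL_0}{2L(1+\sigma^2d/B^2)}},\qquad
K=2\cL_0+\frac{\xi^2}{2BL},
\]
where $L$ and $\xi$ are the smoothness and noise parameters of the next
section. In this notation, the learning rates chosen in~\cite{liu} for a run of
$T$ iterations are
\begin{equation}\label{eq:rates}
\eta_\pub=\frac{1}{BL\sqrt T},\qquad \eta_\priv=\frac{2A}{B\sqrt T}.
\end{equation}
They give the public gradient the weight
$\alpha=\eta_\pub/(\eta_\pub+\eta_\priv)=1/(1+2LA)$ recommended there.

\section{Convergence of mixed training}

Besides positivity of the loss, we make the two assumptions of~\cite{liu}.

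\begin{assumption}[Smoothness]\label{as:smooth}
There is $L>0$ such that, for all $\bv$ and $\w$,
\[
\cL(\bv)\le\cL(\w)+\nabla\cL(\w)^\top(\bv-\w)+\frac L2\|\bv-\w\|^2 .
\]
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Given the history, the $2B$ errors $\g^\pub_{t,j}-\g_t$ and
$\g^\priv_{t,i}-\g_t$ are independent copies of a vector $\z$ that has the same
law as $-\z$ and satisfies $\E_t\|\z\|^2\le\xi^2$. In particular, $\E_t\z=0$.
\end{assumption}

\subsection{Convergence Analysis}

Progress is measured by the function
\begin{equation}\label{eq:F}
F(x)=\frac{x^2}{L}+2A\,\psi(x),\qquad
\psi(x)=\sup_{r\ge1}\frac{\big(1-\xi^2/(rx)^2\big)_+}{(r+1/x)^2-1}
\quad(x>0),
\end{equation}
with $F(0)=\psi(0)=0$. For $y>0$, put $F^{-1}(y)=\sup\{x\ge0:F(x)\le y\}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and run
\eqref{eq:update} for $T\ge2$ iterations with the learning rates
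\eqref{eq:rates}. Then
\begin{equation}\label{eq:mean}
\frac1T\sum_{t=0}^{T-1}\E F(\|\g_t\|)\le\frac{K}{\sqrt T-1},
\end{equation}
and for every $c>0$,
\begin{equation}\label{eq:tail}
\min_{0\le t\le T}\mathbb P\left(\|\g_t\|>F^{-1}\Big(\frac{K}{c\sqrt T}\Big)\right)
\le\frac{c}{1-1/\sqrt T}.
\end{equation}
For $x>0$, the function $F(x)$ is positive, strictly increasing in $x$ and
strictly decreasing in $\sigma$.
\end{theorem}

Liu et al.\ state \eqref{eq:tail} with the right side written as $\lesssim c$,
since their proof replaces $1-1/\sqrt T$ by $1$. In place of $F$ they use, for
any $r>1$, the function
\begin{equation}\label{eq:fr}
f_r(x)=\frac{x^2}{2L}
+A\left(\frac1{(r-1)x+1}-\frac1{(r+1)x+1}\right)\Big(x-\frac\xi r\Big),
\end{equation}
which is displayed in their appendix under the name $\cL_r$. Their theorem,
including this explicit form, is contained in Theorem~\ref{thm:main}.

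\begin{corollary}[{\cite[Theorem~4.3]{liu}}]\label{cor:liu}
We have $F\ge f_r$ on $[0,\infty)$ for every $r>1$. Hence, in the setting of
Theorem~\ref{thm:main},
\[
\min_{0\le t\le T}\mathbb P\left(\|\g_t\|>
f_r^{-1}\Big(\frac{2\cL_0+\frac{\xi^2}{2BL}}{c\sqrt T}\Big)\right)
\le\frac{c}{1-1/\sqrt T},
\]
where $f_r^{-1}(y)$ stands for any $\tau>0$ with $f_r(\tau)=y$.
\end{corollary}

\begin{remark}
For fixed $r$ and $\xi>0$, the function \eqref{eq:fr} equals
$-2A\xi x/r+O(x^2)$ near zero. It is therefore not positive and increasing on
the whole half-line, as the statement in~\cite{liu} asserts, whereas $F$ is.
In the corollary, $r$ may also depend on $\tau$. This covers the choices
$r=1.5\xi/\tau$ and $r=2\xi/\tau$ made in~\cite{liu} whenever they exceed $1$.
\end{remark}

The only step of the proof that is not routine is the following deterministic
inequality. It says that, among noise vectors of length at most $s$, the worst
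is a longest one parallel to the gradient.

\begin{lemma}\label{lem:pair}
Let $\g,\z\in\mathbb R^d$ and $x=\|\g\|>0$. For every $s\ge\max\{x,\|\z\|\}$,
\[
Q(\z):=\frac12\,\g^\top\big(h(\g+\z)+h(\g-\z)\big)\ \ge\ \frac{x^2}{(1+s)^2-x^2},
\]
with equality for $\z=\pm s\g/x$.
\end{lemma}

The idea is to describe the pair by one number $e\ge0$, which measures how far
$\g+\z$ and $\g-\z$ are from pointing in opposite directions. Write $Q$ as a
single fraction and compare it with the right side. Its numerator is larger by
a factor of at least $1+e/x$, and its denominator by a factor of at most
$1+e/x$. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Explicit analysis of the rate}

Dropping the private term of $F$ gives $F^{-1}(y)\le\sqrt{Ly}$, so the
threshold in \eqref{eq:tail} is $O(T^{-1/4})$ uniformly in $\sigma$. Keeping
that term shows the effect of the privacy noise.

\begin{corollary}\label{cor:rate}
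If $\xi>0$ and $c\sqrt T\ge LK/(4\xi^2)$, then
\[
F^{-1}\Big(\frac{K}{c\sqrt T}\Big)\le
\frac{\sqrt{2\cL_0L+\xi^2/(2B)}}{c^{1/2}\,T^{1/4}\sqrt{1+\rho}},
\qquad\text{where }\rho=\frac{3LA}{2(1+2\xi)^2}.
\]
\end{corollary}

None of these bounds is asymptotic, so $\sigma$ may vary with $T$. In
particular, they apply to the calibration
$\sigma^2=1/\ln\big(1+n_\priv^2\mu^2/(TB^2)\big)$ used in~\cite{liu} for a
fixed Gaussian-DP parameter $\mu$ and $n_\priv$ private samples.

\section{Related works}

Linear combinations of public and private gradients are used by Golatkar et
al.~\cite{golatkar} and Amid et al.~\cite{amid}. The update, the learning rates
and the theorem studied here are due to Liu et al.~\cite{liu}. Our descent step
is a condensed form of theirs, which follows the standard non-convex analysis
of SGD~\cite{ghadimi}.

For clipping under symmetric noise, Chen, Wu and Hong~\cite{chen} showed that
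one can pair opposite noise vectors and keep only those in a ball. Bu et
al.~\cite{bu}, whose analysis is the closest to ours, carried this out for
automatic clipping and identified the collinear worst case. We take the
pairing, the ball of radius $r\|\g\|$ and the value of the bound in
Lemma~\ref{lem:pair} from these works. Expansions like \eqref{eq:fraction} are
also a familiar way to check that a radial map is monotone. What we add is the
cancellation of the factor $1+e/x$, which turns that expansion into the sharp
bound. We know of no earlier proof of this bound other than the one
in~\cite{bu}.

Other analyses work under different hypotheses. Jakoveti\'c et
al.~\cite{jakovetic} and Armacki et al.~\cite{armacki} treat general bounded
nonlinearities when the noise has a symmetric density that is positive near
zero. Their constants depend on that density, while $f_r$ depends on the noise
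only through $\xi$. Yang et al.~\cite{yang} study the same normalization
without symmetry, under an almost sure noise bound, and their guarantee has a
term that does not vanish.

\section{Discussion}

The convergence theorem for \textit{Coupling} reduces to one algebraic
inequality followed by the standard descent argument. Symmetry of the noise is
needed only to replace a clipped gradient by the average of a pair. As
in~\cite{liu}, the theorem is an upper bound for the learning rates
\eqref{eq:rates}, and we make no claim that those rates are optimal. The
informal convex result and the experiments of~\cite{liu} are separate from this
theorem and are not revisited here.

\appendix
\section{Main proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:pair}}

\begin{proof}
Let $\bu=\g+\z$ and $\bv=\g-\z$ have norms $a$ and $b$, and put
\[
m=\frac{a+b}2,\qquad e=\frac{ab+\bu^\top\bv}2,\qquad D=(1+s)^2-x^2 .
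\]
Then $m\ge x$ by the triangle inequality, $e\ge0$ by Cauchy--Schwarz, and
$D\ge1+2x$ because $s\ge x$. Since $\bu+\bv=2\g$ and
$(\bu+\bv)^\top(b\bu+a\bv)=(a+b)(ab+\bu^\top\bv)=4me$,
\begin{equation}\label{eq:fraction}
Q(\z)=\frac{(\bu+\bv)^\top\big((1+b)\bu+(1+a)\bv\big)}{4(1+a)(1+b)}
=\frac{x^2+me}{1+2m+ab}.
\end{equation}
The numerator is at least $x^2(1+e/x)$. For the denominator, the identities
$\bu^\top\bv=x^2-\|\z\|^2$ and $a^2+b^2=4\|\z\|^2+2\bu^\top\bv$ give
\[
ab=\|\z\|^2-x^2+2e\le s^2-x^2+2e,\qquad
m^2=\|\z\|^2+e\le\Big(s+\frac e{2x}\Big)^2,
\]
where we used $s\ge\|\z\|$ and $s\ge x$. Therefore
\[
1+2m+ab\le D+(1+2x)\frac ex\le D\Big(1+\frac ex\Big),
\]
and so $Q(\z)\ge x^2/D$. For $\z=\pm s\g/x$ we have $e=0$, $m=s$ and
$ab=s^2-x^2$, which gives equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Properties of $F$.}
Each fraction in \eqref{eq:F} has a nonnegative numerator that is nondecreasing
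in $x$ and a positive denominator that is decreasing in $x$. It is at most
$x^2$, and it is positive once $r>\xi/x$. So $\psi$ is finite, positive and
nondecreasing on $(0,\infty)$. The stated properties follow, since $\sigma$
enters $F$ only through $A$, which is strictly decreasing in $\sigma$.

\medskip\noindent\textbf{The private gradient.}
Fix $t$, and put $x=\|\g_t\|$ and $p=\g_t^\top\E_t h(\g_t+\z)$. We claim that
\begin{equation}\label{eq:align}
p\ge\psi(x).
\end{equation}
Both sides vanish if $x=0$. Otherwise, symmetry of $\z$ gives $p=\E_tQ(\z)$
with $\g=\g_t$. Let $r\ge1$. By Lemma~\ref{lem:pair}, $Q$ is positive
everywhere and is at least $1/((r+1/x)^2-1)$ on the event $\|\z\|\le rx$. By
Markov's inequality for $\|\z\|^2$, this event has conditional probability at
least $(1-\xi^2/(rx)^2)_+$. Taking the supremum over $r$ proves
\eqref{eq:align}.

\medskip\noindent\textbf{Descent.}
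The update is $\w_{t+1}-\w_t=-(\bP/L+2A\bH)/\sqrt T$, where
\[
\bP=\frac1B\sum_j\g^\pub_{t,j},\qquad
\bH=\frac1B\Big(\sum_ih(\g^\priv_{t,i})+\sigma\Z_t\Big).
\]
Given the history, these vectors are independent and $\E_t\bP=\g_t$. Using also
$\|h\|\le1$, we have
\[
\E_t\bP^\top\bH=\g_t^\top\E_t\bH=p,\qquad
\E_t\|\bP\|^2\le x^2+\frac{\xi^2}B,\qquad
\E_t\|\bH\|^2\le1+\frac{\sigma^2d}{B^2}=\frac{\cL_0}{2LA^2}.
\]
Assumption~\ref{as:smooth} and then \eqref{eq:align} yield
\begin{align*}
\E_t\cL_{t+1}-\cL_t
&\le-\frac1{\sqrt T}\Big(\frac{x^2}L+2Ap\Big)
+\frac1T\Big(\frac{x^2}{2L}+2Ap+\frac{\xi^2}{2BL}+\cL_0\Big)\\
&\le-\frac{\sqrt T-1}{T}\,F(x)+\frac{K-\cL_0}{T}.
\end{align*}
Since $\cL$ and $F$ are nonnegative, induction on $t$ shows that $\cL_t$ and
$F(\|\g_t\|)$ are integrable. Take expectations, sum over $0\le t<T$ and use
$\cL_T\ge0$ to obtain \eqref{eq:mean}.

\medskip\noindent\textbf{The probability bound.}
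Let $y=K/(c\sqrt T)$. If $\|\g_t\|>F^{-1}(y)$, then $F(\|\g_t\|)>y$. By
Markov's inequality and \eqref{eq:mean}, the left side of \eqref{eq:tail} is
at most
\[
\frac1{Ty}\sum_{t=0}^{T-1}\E F(\|\g_t\|)\le\frac{K}{y(\sqrt T-1)}
=\frac{c}{1-1/\sqrt T}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:liu}}

\begin{proof}
Both functions vanish at $0$. For $x>0$, combining the two fractions in
\eqref{eq:fr} gives
\[
f_r(x)=\frac{x^2}{2L}+2A\,\frac{1-\xi/(rx)}{(r+1/x)^2-1}\le F(x),
\]
because $1-q\le(1-q^2)_+$ for $q\ge0$. If $f_r(\tau)=y$, then $F(\tau)\ge y$,
and so $F^{-1}(y)\le\tau$ since $F$ is strictly increasing. Now apply
\eqref{eq:tail}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}

\begin{proof}
Let $y=K/(c\sqrt T)$, and suppose that $x>0$ and $F(x)\le y$. Then
$x^2\le Ly\le4\xi^2$, so $r=2\xi/x$ is allowed in \eqref{eq:F} and gives
$\psi(x)\ge\frac34x^2/(1+2\xi)^2$. Hence $(1+\rho)x^2\le LF(x)\le Ly$, which is
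the claimed bound.
\end{proof}

\end{document}
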